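# The Evaluation Complexity of Smooth Monotone Variational Inequalities on Arbitrary Convex Sets: Sublinear Upper Bounds and Polynomial Lower Bounds in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations of a monotone mapping are needed to solve a variational inequality to a fixed relative gap on a known compact convex set of dimension $m$. The Jacobian is assumed bounded and Lipschitz continuous in the norm defined by the set itself. When the Jacobian is symmetric, the Frank-Wolfe method needs a number of evaluations independent of $m$. We prove that no method extends this guarantee to the asymmetric case. For a small fixed accuracy and suitable polytopes, deterministic methods need $\tilde\Omega(m^{1/2})$ evaluations and randomized methods need $\tilde\Omega(m^{1/5})$, even for affine mappings. Conversely, a deterministic method reaches any fixed accuracy with $\tilde O(m^{3/5})$ evaluations on every set, fewer than one finite-difference Jacobian requires. Over polytopes with $n$ vertices, the worst-case deterministic complexity at a small fixed accuracy is $\Theta(\ln n)$. Only evaluations are counted, and the $\tilde O(m^{3/5})$ method is not claimed to run in polynomial time.

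**Keywords:** Variational Inequality Problem, Gap Function, Descent Methods, Oracle Complexity.

## 1 Introduction

Given a compact convex set $\Omega\subset R^m$ and a monotone mapping $s:\Omega\to R^m$, we consider the problem:

find $v\in\Omega$ such that

$$(VIP)\qquad s(v)^\top(u-v)\ge 0\quad\text{for all } u\in\Omega. \tag{1}$$

The error of a feasible point is measured by the gap function

$$g(v)=\max_{u\in\Omega}s(v)^\top(v-u). \tag{2}$$

If $\nabla s$ is symmetric, the method of Frank and Wolfe (1956) finds a point with $g(v)\le\epsilon L$ in $O(1/\epsilon)$ evaluations of $s$, where $L$ bounds the Jacobian on feasible displacements (Jaggi, 2013). The method uses no derivative of $s$ and no metric, and its guarantee is the same on every set.

Wu, Florian and Marcotte (1990) carry a regularized form of this method over to asymmetric problems. Their search direction comes from minimizing $s(v)^\top u+\frac1\alpha\phi(u,v)$ over $\Omega$. For finite $\alpha$ the direction requires no Jacobian, but it depends on the proximity function $\phi$. For $\alpha=\infty$, the case treated by Marcotte (1985), $\phi$ disappears, but the Jacobian is needed to select a descent direction. This raises the question of whether any method can dispense with both and keep the Frank-Wolfe guarantee.

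Two kinds of upper bounds are available. The first depends on the geometry. The prox method of Nemirovski (2004) needs $O(1/\epsilon)$ evaluations times a factor that is of order $\ln n$ on a polytope with $n$ vertices, but can be of order $m$ in general. The optimal higher-order rates of Zhang et al. (2026) are Euclidean. The second kind holds on every set and is at least linear in $m$. It includes cutting plane methods (Nemirovski, Onn and Rothblum, 2010) and the Newton method of Marcotte and Dussault (1987) implemented by finite differences. The plain Frank-Wolfe iteration is now known to converge for smooth monotone mappings (Hough, 2026; see Harks, 2026, for rates), but these results do not give a bound in terms of $L$ alone.

Lower bounds for affine problems were obtained by Nemirovsky (1992) in the Euclidean case, and by Hadiji et al. (2023) and Kornowski and Shamir (2025) for matrix games. They concern the dependence on $\epsilon$, or exact solutions. To our knowledge, none grows with the dimension at fixed relative accuracy. For matrix games, Karmarkar, O'Carroll and Sidford (2025, 2026) reduce the number of evaluations to $\tilde O(\epsilon^{-2/3})$ by charging failed steps to the Frobenius norm of the unknown part of the matrix. Theirs is the closest earlier algorithmic work. On a general set, that device combined with John's ellipsoid points to the exponent $2/3$ in $m$.

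We answer the question in the negative and bound the cost of asymmetry from both sides. The following statements concern monotone mappings that are $L$-smooth in the sense of section 2, and the target $g(v)\le\epsilon L$.

1. On every set of dimension $m$, a deterministic method needs $O(m^{3/5}(\ln 2m)^{2/5}\epsilon^{-9/5})$ evaluations. For affine mappings the last factor is $\epsilon^{-4/5}$.
2. For $\epsilon\le1/150$ and large $m$, there is a polytope on which every deterministic method needs at least a constant times $(m/\ln m)^{1/2}$ evaluations, even for affine mappings with a skew-symmetric Jacobian. For randomized methods the corresponding bound is $(m/\ln m)^{1/5}$.
3. For fixed $\epsilon\le 1/150$, the worst-case deterministic complexity over polytopes with $n$ vertices is $\Theta(\ln n)$. In particular, deterministic methods for matrix games cannot avoid the logarithmic factor.

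Section 2 contains the definitions and the geometric results that we use. Section 3 presents a descent framework for affine mappings, and section 4 gives two realizations of it. Section 5 treats nonlinear mappings. The lower bounds are proved in section 6, and section 7 concludes.

## 2 Definitions and assumptions

We write $|\cdot|$ for the Euclidean norm and $|x|_Q^2=x^\top Qx$. Let $K=\Omega-\Omega$. For a vector $c$ and a matrix $A$, define

$$\|c\|_*=\max_{x\in K}c^\top x,\qquad \|A\|=\max_{x,y\in K}y^\top Ax. \tag{3}$$

The mapping $s$ is *monotone* if $(s(u)-s(v))^\top(u-v)\ge0$ for all $u,v\in\Omega$. It is *$L$-smooth* if it is continuously differentiable and

$$\|\nabla s(v)\|\le L,\qquad \|\nabla s(v+t(u-v))-\nabla s(v)\|\le Lt \tag{4}$$

for all $u,v\in\Omega$ and $t\in[0,1]$. Integration then gives

$$\|s(v+t(u-v))-s(v)-t\nabla s(v)(u-v)\|_*\le Lt^2/2. \tag{5}$$

An affine mapping $s(v)=Av+s_0$ is $L$-smooth if and only if $\|A\|\le L$.

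A point $v\in\Omega$ is an *$\epsilon$-solution* if $g(v)\le\epsilon L$, where $0<\epsilon\le1$. A *method* knows $\Omega$, $L$ and $\epsilon$, evaluates $s$ at adaptively chosen points, and returns a point of $\Omega$. Its other computations are free. Our methods evaluate $s$ only on $\Omega$, while our lower bounds allow evaluations anywhere.

These notions are invariant under affine changes of variables. In sections 3 to 5 we may therefore work in the affine hull of $\Omega$ and assume that $\Omega$ has an interior point. There we also scale $s$ so that $L=1$.

For a compact set $S$, let $\ell(S)=E\max_{x\in S}\gamma^\top x$, where $\gamma$ is a standard Gaussian vector. Let $K^\circ=\{c:\|c\|_*\le1\}$. We use four classical results on a symmetric convex body $K\subset R^m$ (see Pisier, 1989, and Artstein-Avidan, Giannopoulos and Milman, 2015). In them, $C_0$ is an absolute constant.

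**(G1)** (John.) There are a symmetric positive definite matrix $Q$ and a random vector $z\in K$ such that $|x|_Q\le1$ on $K$ and $Q^{-1}=m\,E\,zz^\top$.

**(G2)** (Figiel and Tomczak-Jaegermann; Pisier.) In suitable linear coordinates, $\ell(K)\ell(K^\circ)\le C_0\,m\ln 2m$.

**(G3)** (Sudakov.) If $n$ points of a compact set $S$ are at mutual Euclidean distances at least $\rho$, then $\rho\sqrt{\ln n}\le C_0\ell(S)$.

**(G4)** (Milman; Pajor and Tomczak-Jaegermann.) For every integer $N\ge1$ there is a subspace $V$ of dimension at most $N$ such that $|c|\le C_0\ell(K^\circ)N^{-1/2}\|c\|_*$ for all $c\perp V$.

## 3 A descent framework for affine mappings

In this section and the next, $s(v)=Av+s_0$ is monotone and $\|A\|\le1$. In preparation for section 5, evaluations may be inexact: the method prescribes a positive tolerance for each one. Every vector $x$ is a multiple of a difference of two feasible points, so two evaluations give $Ax$ to any prescribed tolerance.

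Let $\Omega=\delta\Omega_h$, where $\delta$ is linear and $\Omega_h$ is compact and convex. Let $\phi:\Omega_h\to[0,\Theta]$ be continuous and strongly convex with modulus one with respect to a norm $[\,\cdot\,]$, and let $\beta>0$. If $h$ minimizes over $\Omega_h$ a function $\psi$ equal to $\beta\phi$ plus a linear function, then

$$\psi(h')\ge\psi(h)+\tfrac\beta2[h'-h]^2\quad\text{for all }h'\in\Omega_h. \tag{6}$$

Start from $\psi_0=\beta\phi$, and let $h^l$ denote the minimizer of $\psi_l$ over $\Omega_h$. Iteration $l\ge1$ selects a predicted cost $\hat c$ and computes

$$\hat h=\arg\min_{h\in\Omega_h}\{\psi_{l-1}(h)+\hat c^\top\delta h\},\qquad u^l=\delta\hat h. \tag{7}$$

It then obtains $c^l$ with $\|c^l-s(u^l)\|_*\le\eta$ and sets

$$\psi_l(h)=\psi_{l-1}(h)+(c^l)^\top\delta h,\qquad v^l=\frac1l\sum_{j\le l}u^j. \tag{8}$$

With exact evaluations, $h^l$ minimizes $s(v^l)^\top\delta h+\frac\beta l\phi(h)$. This is the subproblem of Wu, Florian and Marcotte with $\alpha=l/\beta$ and a fixed regularizer in place of the proximity function. The merit function is

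$$f_l=\sum_{j\le l}(c^j)^\top u^j-\psi_l(h^l),\qquad f_0\le0.$$

The following estimates are standard in online learning with predictions (Rakhlin and Sridharan, 2013).

**Proposition 3.1** *For every $l\ge1$,*

$$g(v^l)\le\frac{f_l+\beta\Theta}{l}+\eta, \tag{9}$$

$$f_l-f_{l-1}\le(c^l-\hat c)^\top\delta(\hat h-h^l)-\tfrac\beta2[\hat h-h^{l-1}]^2-\tfrac\beta2[\hat h-h^l]^2. \tag{10}$$

**Proof.** Fix $u\in\Omega$. Since $s$ is affine and monotone, the function $x\mapsto s(x)^\top(x-u)$ is convex. Hence

$$l\,s(v^l)^\top(v^l-u)\le\sum_{j\le l}(c^j)^\top(u^j-u)+l\eta.$$

Since $u\in\delta\Omega_h$, we also have $\psi_l(h^l)\le\sum_{j\le l}(c^j)^\top u+\beta\Theta$. This gives (9).

Applying (6) first to the program (7) and then to $\psi_{l-1}$, we obtain

$$\psi_{l-1}(h^l)+\hat c^\top\delta h^l\ge\psi_{l-1}(h^{l-1})+\hat c^\top\delta\hat h+\tfrac\beta2[\hat h-h^{l-1}]^2+\tfrac\beta2[\hat h-h^l]^2.$$

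Adding $(c^l-\hat c)^\top\delta h^l$ to both sides and rearranging gives (10). □

## 4 Two realizations of the framework

The first realization recovers the bound of the entropic prox method (Nemirovski, 2004). Let $\Delta_n$ be the unit simplex. On $\Delta_n$, the function $\sum_jp_j\ln(np_j)$ takes values in $[0,\ln n]$ and is strongly convex with modulus one for $\|\cdot\|_1$. If the columns of a matrix $P$ lie in $\Omega$, then

$$P(p-p')\in\tfrac12\|p-p'\|_1K\quad\text{for all }p,p'\in\Delta_n. \tag{11}$$

**Proposition 4.1** *If $\Omega$ is a polytope with $n\ge2$ vertices and $s$ is affine, monotone and $L$-smooth, then $O(\ln n/\epsilon)$ evaluations give an $\epsilon$-solution.*

**Proof.** Let $\delta$ be the matrix of vertices and $\Omega_h=\Delta_n$. Take $\phi(p)=\sum_jp_j\ln(np_j)$, $\beta=1/4$ and $\eta=\epsilon/6$. Let $\hat c$ approximate $s(\delta h^{l-1})$ within $\eta$. By (10) and (11), $f_l-f_{l-1}\le2\eta$. By (9), $g(v^l)\le\ln n/(4l)+\epsilon/2$. □

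On a general set we combine three devices. An entropy term controls the position of the iterate in a coarse net of $\Omega$. A first batch of evaluations makes the unknown part of $A$ small on the remaining Euclidean displacement. A quasi-Newton matrix then learns what is left.

Choose coordinates as in (G2), let $Q$ be given by (G1), and set

$$N=\left\lceil\left(\frac{m^3\ln^22m}{\epsilon^4}\right)^{1/5}\right\rceil,\qquad \beta=\frac{\epsilon N}4,\qquad \kappa=\frac{\epsilon^2N}8,\qquad \eta=\frac\epsilon{12}, \tag{12}$$

$$\rho=\frac{C_0\ell(K)}{\sqrt\kappa},\qquad r=\frac{C_0\ell(K^\circ)}{\sqrt N},\qquad \tau=\frac\beta{2\rho}. \tag{13}$$

Let the $n$ columns of $P$ form a maximal $\rho$-separated subset of $\Omega$. Since $\ell(\Omega)\le\ell(K)$, (G3) gives $\ln n\le\kappa$. Define

$$\Omega_h=\{h=(p,w):\ p\in\Delta_n,\ |w|\le\rho,\ Pp+w\in\Omega\},\qquad \delta h=Pp+w.$$

By maximality, $\delta\Omega_h=\Omega$. Fix $\bar v\in\Omega$ and let

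$$\phi(h)=\frac1\kappa\sum_jp_j\ln(np_j)+\frac{|w|^2}{2\rho^2}+\frac12|\delta h-\bar v|_Q^2. \tag{14}$$

The assumptions of section 3 hold with $\Theta=2$ and

$$[h]^2=\frac{\|p\|_1^2}\kappa+\frac{|w|^2}{\rho^2}+|\delta h|_Q^2. \tag{15}$$

**Proposition 4.2** *With at most $2N$ evaluations, one can compute a matrix $\hat A$ such that $\|\hat A\|\le1$ and*

$$\operatorname{tr}\big((A-\hat A)^\top Q^{-1}(A-\hat A)\big)\le9mr^2. \tag{16}$$

**Proof.** Let $V$ be given by (G4). Every $x$ with $|x|\le1$ belongs to $rK+V$. Otherwise, separation would give a vector $c\perp V$ with $c^\top x>r\|c\|_*\ge|c|$, which is impossible.

Measure $A$ on a basis of $V$. Let $\hat A$ be any matrix with $\|\hat A\|\le1$ that reproduces the measurements within their tolerance; $A$ is one such matrix. Put $R=\max_{x\in K}|x|$, and choose the tolerance small enough to ensure

$$\|(A-\hat A)y\|_*\le\frac{r|y|}{1+rR}\quad\text{for all }y\in V.$$

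For $|x|\le1$, write $x=rx'+y$ with $x'\in K$ and $y\in V$. Then $|y|\le1+rR$, so $\|(A-\hat A)x\|_*\le2r+r$. Equivalently, $|(A-\hat A)^\top z|\le3r$ for all $z\in K$. By (G1), the trace in (16) equals $m\,E|(A-\hat A)^\top z|^2$. □

The null step of the algorithm below is the update of Broyden (1965). Charging such updates to a Frobenius norm follows Karmarkar, O'Carroll and Sidford (2025); see also Jiang and Mokhtari (2024).

**Algorithm A**

[step 1] [Initialization] Compute $\hat A$ as in Proposition 4.2. Set $B=0$ and $l=1$.

[step 2] [Evaluation] Write $h^{l-1}=(p^{l-1},w^{l-1})$. Obtain $\bar c$ with $\|\bar c-s(\delta h^{l-1})\|_*\le\eta$.

[step 3] [Subproblem] Find $\hat h=(\hat p,\hat w)$ that satisfies (7) with

$$\hat c=\bar c+\hat A\delta(\hat h-h^{l-1})+Bd,\qquad d=\hat w-w^{l-1}. \tag{17}$$

[step 4] [Test] If $d=0$, go to step 6. Otherwise let $e=d/|d|$ and obtain $\tilde q$ with $|\tilde q-(A-\hat A-B)e|_{Q^{-1}}\le\tau/4$. If $|\tilde q|_{Q^{-1}}\le\tau$, go to step 6.

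[step 5] [Null step] Replace $B$ by $B+\tilde qe^\top$ and go to step 3.

[step 6] [Serious step] Set $u^l=\delta\hat h$, obtain $c^l$ and perform (8). If $l=N$, return $v^N$. Otherwise increase $l$ by one and go to step 2.

Step 3 is well defined. The minimizer in (7) depends continuously on $\hat c$, and (17) is continuous in $\hat h$, so Brouwer's theorem provides a solution. This step requires no evaluation of $s$.

**Proposition 4.3** *Algorithm A performs $O(N)$ null steps.*

**Proof.** Let $M=A-\hat A-B$ and $F=\operatorname{tr}(M^\top Q^{-1}M)$. For every orthonormal basis $(e_i)$ we have $F=\sum_i|Me_i|^2_{Q^{-1}}$.

A null step leaves $M$ unchanged on $e^\perp$. It reduces $|Me|_{Q^{-1}}$ from at least $3\tau/4$ to at most $\tau/4$, and so decreases $F$ by at least $\tau^2/2$. By (16), (13) and (G2), the number of null steps is at most

$$\frac{18mr^2}{\tau^2}=\frac{72mr^2\rho^2}{\beta^2}\le\frac{72C_0^6m^3\ln^22m}{\kappa N\beta^2}=O\!\left(\frac{m^3\ln^22m}{\epsilon^4N^4}\right)=O(N).\quad\square$$

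**Theorem 4.1** *Let $\Omega$ be a compact convex set of dimension $m$, and let $s$ be affine, monotone and $L$-smooth. Algorithm A returns an $\epsilon$-solution after $O(m^{3/5}(\ln2m)^{2/5}\epsilon^{-4/5})$ evaluations.*

**Proof.** By Propositions 4.2 and 4.3, the number of evaluations is $O(N)$.

Consider a serious step. Put $\pi=\hat p-p^{l-1}$ and $x=\delta(\hat h-h^l)\in K$. By (17),

$$c^l-\hat c=(A-\hat A)P\pi+(A-\hat A-B)d+\zeta,\qquad\|\zeta\|_*\le2\eta.$$

The test in step 4 ensures that $|(A-\hat A-B)d|_{Q^{-1}}\le2\tau|d|=\beta|d|/\rho$. Using (11) and $\|A-\hat A\|\le2$, we get

$$(c^l-\hat c)^\top x\le\|\pi\|_1+\beta\frac{|d|}\rho|x|_Q+2\eta.$$

By (15), the two quadratic terms subtracted in (10) add up to at least

$$\frac\beta2\left(\frac{\|\pi\|_1^2}\kappa+\frac{|d|^2}{\rho^2}+|x|_Q^2\right).$$

Therefore

$$f_l-f_{l-1}\le\|\pi\|_1-\frac\beta{2\kappa}\|\pi\|_1^2+2\eta\le\frac\kappa{2\beta}+2\eta.$$

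Summing over $l$ and using (9) and (12), we obtain

$$g(v^N)\le\frac\kappa{2\beta}+\frac{2\beta}N+3\eta=\frac\epsilon4+\frac\epsilon2+\frac\epsilon4=\epsilon.\quad\square$$

## 5 An inexact method for nonlinear mappings

We now use the affine methods to compute approximate descent directions for $g$, which is the case $\alpha=\infty$ of the introduction. The outer iteration is a contracted form of the Newton method of Marcotte and Dussault (1987). Doikov and Nesterov (2023) use similar contractions in convex minimization.

**Proposition 5.1** *Let $s$ be monotone and $1$-smooth, $v\in\Omega$ and $0<t\le1$. Suppose that $u\in\Omega$ has gap at most $t$ for the affine mapping*

$$\bar s(x)=\frac{s(v)}t+\nabla s(v)(x-v). \tag{18}$$

*Then $v^+=v+t(u-v)$ satisfies $g(v^+)\le(1-t)g(v)+\frac32t^2$.*

**Proof.** Monotonicity gives $(s(v^+)-s(v))^\top(u-v)\ge0$. Hence

$$s(v^+)^\top(v^+-u)=(1-t)s(v^+)^\top(v-u)\le(1-t)g(v).$$

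By (5), $\|s(v^+)-t\bar s(u)\|_*\le t^2/2$. Thus $s(v^+)^\top(u-x)\le t^2+t^2/2$ for all $x\in\Omega$. Adding the two inequalities proves the claim. □

**Theorem 5.1** *Let $\Omega$ be a compact convex set of dimension $m$, and let $s$ be monotone and $L$-smooth. A deterministic method finds an $\epsilon$-solution with*

$$O\big(m^{3/5}(\ln2m)^{2/5}\epsilon^{-9/5}\big)$$

*evaluations of $s$. If $\Omega$ is a polytope with $n\ge2$ vertices, $O(\ln n/\epsilon^2)$ evaluations also suffice.*

**Proof.** The mapping (18) is affine, monotone and $1$-smooth. By (5), for $x\in\Omega$ and $0<\theta\le1$, the vector

$$\frac{s(v)}t+\frac{s(v+\theta(x-v))-s(v)}\theta$$

is within $\theta/2$ of $\bar s(x)$ in the norm $\|\cdot\|_*$. Once $s(v)$ is known, one evaluation of $s$ therefore simulates an evaluation of $\bar s$ to any tolerance. Theorem 4.1 or Proposition 4.1, applied with accuracy $t$, supplies the point $u$ of Proposition 5.1.

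Start from any feasible point and apply Proposition 5.1 with $t=2/(j+1)$ for $j=1,2,\dots$. The successive gaps satisfy

$$j(j+1)g_j\le(j-1)j\,g_{j-1}+6,$$

so $g_j\le6/(j+1)$. Hence $\lceil6/\epsilon\rceil$ affine problems suffice, each solved to an accuracy $t\ge\epsilon/4$. □

## 6 Lower bounds

We use a tridiagonal matrix whose basis is revealed one vector at a time, as in Nemirovsky (1992). In the Euclidean version of that argument, the guaranteed gap decreases with the length of the basis. Here the basis is arranged so that the gap stays constant while $\|A\|$ stays bounded.

Call $a_1,\dots,a_T$ a *chain* for a polytope $\Omega$ if the following two conditions hold.

**(C1)** Some $u^*\in\Omega$ satisfies $a_k^\top u^*=1$ for all $k$.

**(C2)** For every vertex $x$, the vector $(a_1^\top x,\dots,a_T^\top x)$ equals $\chi+e$, where $\chi$ has the form $(1,\dots,1,0,\dots,0)$ and $|e|\le2$. The number of ones may be $0$ or $T$.

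With a chain we associate

$$A=\sum_{k<T}(a_ka_{k+1}^\top-a_{k+1}a_k^\top),\qquad s(v)=Av-a_1. \tag{19}$$

**Proposition 6.1** *The mapping (19) is monotone and $72$-smooth, and*

$$g(v)\ge s(v)^\top(v-u^*)=1-a_T^\top v\quad\text{for all }v\in\Omega. \tag{20}$$

**Proof.** The matrix $A$ is skew-symmetric, so $s$ is monotone. Define $J$ on $R^T$ by $(Jz)_k=z_{k+1}-z_{k-1}$, with $z_0=z_{T+1}=0$. It is skew-symmetric and has spectral norm at most $2$. Moreover, $J\chi$ has at most three nonzero entries, each equal to $\pm1$. For vertices $x$ and $y$, (C2) gives

$$|y^\top Ax|=|(\chi'+e')^\top J(\chi+e)|\le3+4\sqrt3+8<18.$$

Hence $\|A\|\le72$. By (C1), $s(u^*)=-a_T$. By skew-symmetry, $s(v)^\top(v-u^*)=s(u^*)^\top(v-u^*)$, which gives (20). □

**Proposition 6.2** *Suppose that, for any points $v^1,\dots,v^T$ presented in turn, one can choose $a_k$ after seeing $v^k$ so that $a_k\perp v^1,\dots,v^k$ and $a_1,\dots,a_T$ is a chain. Then, for $\epsilon<1/72$, every deterministic method needs at least $T$ evaluations to find an $\epsilon$-solution for all mappings (19), with $L=72$.*

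**Proof.** Consider a method that evaluates $s$ at $v^1,\dots,v^{T-1}$ and returns $v^T$. Answer the $k$-th evaluation with

$$\sum_{j<k}(a_ja_{j+1}^\top-a_{j+1}a_j^\top)v^k-a_1.$$

This uses only $a_1,\dots,a_k$. It equals $s(v^k)$ for the completed chain, because $a_j^\top v^k=0$ for all $j\ge k$. Finally, $a_T^\top v^T=0$, so $g(v^T)\ge1>72\epsilon$. □

**Theorem 6.1** *Let $\Omega=\Delta_n$ with $n\ge2^T(T+1)$, and let $\epsilon<1/72$. Every deterministic method needs at least $T$ evaluations in the worst case to find an $\epsilon$-solution, even for affine mappings with a skew-symmetric Jacobian.*

**Proof.** Let $S_0=\{1,\dots,n\}$. At step $k$, consider the polytope of vectors in $[-1,1]^n$ that are supported on $S_{k-1}$ and orthogonal to $v^1,\dots,v^k$. Let $a_k$ be one of its vertices. All but at most $k$ of the coordinates of $a_k$ in $S_{k-1}$ equal $\pm1$. After a change of sign if necessary, the set $S_k$ of coordinates equal to $1$ satisfies $|S_k|\ge(|S_{k-1}|-k)/2$.

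By induction, $|S_k|\ge n2^{-k}-k$. Hence $S_T$ is nonempty, which gives (C1). At each vertex of $\Delta_n$, the values of $a_1,\dots,a_T$ form a run of ones, followed by at most one number in $[-1,1]$, followed by zeros. Thus (C2) holds and Proposition 6.2 applies. □

Together with Theorem 5.1, this gives the order $\ln n$ stated in the introduction.

The proof also applies to matrix games. The skew-symmetric matrix $G=A-a_1\mathbf 1^\top+\mathbf 1a_1^\top$ has entries in $[-20,20]$, and $g(v)=\max_{u\in\Delta_n}v^\top Gu$. The product $Gv^k$ is again determined by $a_1,\dots,a_k$. A deterministic method therefore needs $(1-o(1))\log_2n$ matrix-vector products to solve all $n\times n$ games with entries in $[-1,1]$ to an accuracy better than $1/20$.

The simplex needs exponential dimension to hold a chain of length $T$. We now reduce the dimension to $O(T^2\ln T)$.

Consider the words of length at most $T$ over an alphabet of $D$ letters, viewed as a tree. Write $\nu|j$ for the prefix of $\nu$ of length $j$. Given a unit vector $\xi_\nu\in R^b$ for each nonempty word $\nu$, let

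$$\Omega=\operatorname{conv}\{x_\nu:\ \nu\text{ has length }T\},\qquad x_\nu=(\xi_{\nu|1},\dots,\xi_{\nu|T})\in R^{Tb}. \tag{21}$$

The chain will follow one branch of the tree. Its vectors must be exactly orthogonal to points chosen by a method that knows the whole tree, and yet have small total correlation with every other branch.

To control this correlation, take a word $\mu$ of length $k-1$ and vectors $z_1,\dots,z_k$ in the unit ball of $R^b$. For $0\le i\le k$, define

$$\Xi_i=D^{-i}\sum_{\nu\text{ of length }i}\exp\Big(\frac b4\sum_{j\le i:\ \nu|(j-1)\ne\mu|(j-1)}(z_j^\top\xi_{\nu|j})^2\Big). \tag{22}$$

We have $\Xi_0=1$. The value of $\Xi_i$ does not change when $\mu$ and the list of vectors are extended.

**Proposition 6.3** *Let $b\ge24T\ln2b$ and $D=b^3$. The vectors $\xi_\nu$ can be chosen with the following property. For every $k\le T$, every word $\mu$ of length $k-1$, all $z_1,\dots,z_{k-1}$ in the unit ball and every orthogonal projection $\Pi$ of rank $b-T$, some child $\mu'$ of $\mu$ is such that $z_k=\Pi\xi_{\mu'}$ satisfies*

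$$|z_k|^2\ge\tfrac12,\qquad\Xi_k\le8\,\Xi_{k-1}. \tag{23}$$

**Proof.** The hypothesis implies $b\ge100T$. Draw the vectors $\xi_\nu$ independently and uniformly on the unit sphere.

First fix $\mu$ and the data $(z_1,\dots,z_{k-1},\Pi)$. Condition on all vectors except those of the children of $\mu$. These last vectors enter (22) only through $z_k$.

If $\xi$ is uniform on the sphere and $|y|\le1$, the even moments of $\sqrt b\,\xi^\top y$ are at most those of a standard Gaussian variable. Hence $E\exp(\frac b4(\xi^\top y)^2)\le\sqrt2$. Applying this with $y=\Pi\xi_\nu$, we find for each child that

$$E\,\Xi_k\le\sqrt2\,\Xi_{k-1},\qquad E(1-|z_k|^2)=T/b.$$

By Markov's inequality, each child satisfies

$$|z_k|^2\ge\tfrac34,\qquad\Xi_k\le4\,\Xi_{k-1} \tag{24}$$

with probability at least $1-\sqrt2/4-4T/b\ge1/2$. These events are conditionally independent. The probability that no child satisfies (24) is therefore at most $2^{-D}$.

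We next make the conclusion uniform in the data. Measure the data by the largest of the Euclidean norms of the $z_j$ and the spectral norm of $\Pi$. The admissible data lie in the unit ball of a space of dimension at most $2b^2$. They therefore contain a $b^{-3}$-net with at most $(3b^3)^{2b^2}$ elements. There are at most $D^T$ words $\mu$, and

$$D^T(3b^3)^{2b^2}2^{-D}<1.$$

So there is a choice of the vectors $\xi_\nu$ for which every word $\mu$ and every element of its net have a child satisfying (24).

Finally, moving the data by at most $b^{-3}$ moves each $z_j$, including $z_k$, by at most $b^{-3}$. Each exponent in (22) then changes by at most $\frac b4\cdot2Tb^{-3}\le\frac1{2b}$. The ratio $\Xi_k/\Xi_{k-1}$ changes by a factor of at most $e^{1/b}<2$, and $|z_k|^2$ changes by less than $1/4$. Thus (24) on the net implies (23) for all data. □

**Theorem 6.2** *There is an absolute constant $c>0$ such that, for all large $m$, some polytope in $R^m$ has the following property. For $\epsilon<1/72$, every deterministic method needs at least $c\sqrt{m/\ln m}$ evaluations in the worst case to find an $\epsilon$-solution, even for affine mappings with a skew-symmetric Jacobian.*

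**Proof.** Take the polytope (21) with the vectors of Proposition 6.3. We construct a word $\omega$ one letter at a time.

At step $k$, let $\Pi$ be an orthogonal projection of rank $b-T$ that annihilates the $k$-th blocks of $v^1,\dots,v^k$. Apply Proposition 6.3 to $\mu=\omega|(k-1)$ to obtain $\omega|k$ and $z_k$. Let $a_k$ equal $z_k/|z_k|^2$ in block $k$ and zero elsewhere. Then $a_k\perp v^1,\dots,v^k$ and $a_k^\top x_\omega=1$, which gives (C1).

Let $\nu\ne\omega$ be a word of length $T$ that first differs from $\omega$ at position $i$. Then $a_j^\top x_\nu=1$ for $j<i$, and $(a_i^\top x_\nu)^2\le|z_i|^{-2}\le2$. By (23), $\Xi_T\le8^T$. Keeping only the term of $\nu$ in (22), we obtain

$$\sum_{j>i}(a_j^\top x_\nu)^2\le4\sum_{j>i}(z_j^\top\xi_{\nu|j})^2\le\frac{16T\ln8D}b=\frac{48T\ln2b}b\le2.$$

This proves (C2). By Proposition 6.2, at least $T$ evaluations are needed.

We may take $b=O(T\ln T)$. Choosing the largest $T$ with $Tb\le m$ and padding with zero coordinates completes the proof. □

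For randomized methods the mapping must be fixed in advance. We hide the unexplored part of the chain with a Gaussian matrix, a device used for eigenvector problems by Simchowitz, El Alaoui and Recht (2018).

**Theorem 6.3** *There is an absolute constant $c>0$ such that, for all large $m$, some polytope in $R^m$ has the following property. Let $\epsilon\le1/150$. Every randomized method that makes at most $c(m/\ln m)^{1/5}$ evaluations fails, with probability at least $0.7$, to return an $\epsilon$-solution for some $L$-smooth affine mapping with a skew-symmetric Jacobian.*

**Proof.** Let $T\ge3$. Define $\sigma$, and choose $b=O(T^4\ln T)$, so that

$$\sigma^{-1}=8T\sqrt{2\ln(20b^{2T})},\qquad b\ge100T\sigma^{-2}.$$

*The instance.* Use (21) with $D=b$, and let the vectors of the children of each word form an orthonormal basis of $R^b$. We can arrange that distinct words of equal length satisfy $|\xi_\nu^\top\xi_{\nu'}|\le T^{-1/2}$. Indeed, for independent uniformly random bases this fails with probability at most $2Tb^{2T}e^{-b/(2T)}<1$. Fix such vectors.

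Draw a word $\omega$ of length $T$ uniformly. Let $a_k$ equal $\xi_{\omega|k}$ in block $k$ and zero elsewhere. These vectors are orthonormal and form a chain. Let $W$ be an independent skew-symmetric matrix with independent standard Gaussian entries above the diagonal. With $A$ given by (19), set

$$s_W(v)=(A+\sigma W)v-a_1.$$

For vertices $x$ and $y$, the variable $y^\top Wx$ is centered Gaussian with variance at most $T^2$. By a union bound, with probability at least $0.9$ we have $|\sigma y^\top Wx|\le1/8$ for all $x,y\in\Omega$. On this event $s_W$ is $73$-smooth, and by (20) its gap satisfies

$$g(v)\ge\tfrac78-a_T^\top v. \tag{25}$$

*The observations.* Consider a method with $T-2$ evaluations, and give it $a_1$ for free. By linearity, we may assume that it multiplies $A+\sigma W$ by adaptively chosen orthonormal vectors $q_1,\dots,q_{T-2}$. Let $\Pi_t$ be the projection onto the orthogonal complement of $q_1,\dots,q_t$. By skew-symmetry, the only new information at step $t$ is

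$$y_t=\Pi_t(A+\sigma W)q_t.$$

Given $\omega$ and the past, the compression of $W$ to the range of $\Pi_{t-1}$ is still a standard skew-symmetric Gaussian matrix. This follows by induction from rotational invariance. Hence the conditional law of $y_t$ is $\mathcal N(\Pi_tAq_t,\sigma^2\Pi_t)$.

*An auxiliary experiment.* Run the same method, but draw $y_t$ from $\mathcal N(\Pi_tA_tq_t,\sigma^2\Pi_t)$, where $A_t$ consists of the terms $k\le t$ of the sum (19). In this experiment $q_t$ depends on $\omega$ only through $\omega|t$. For $k>t$, given $q_t$ and $\omega|(k-1)$, the vector $a_k$ is uniform on an orthonormal basis of block $k$. Therefore

$$E|(A-A_t)q_t|^2\le4\,E\sum_{k>t}(a_k^\top q_t)^2\le\frac4b.$$

By the chain rule, the Kullback-Leibler divergence of the auxiliary joint law of $\omega$, the random seed and the observations from the true joint law is at most $2T/(b\sigma^2)\le1/50$. By Pinsker's inequality, their total variation distance is at most $0.1$.

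In the auxiliary experiment, the returned point $\hat v$ depends on $\omega$ only through $\omega|(T-1)$, and its last block has norm at most one. Thus $E(a_T^\top\hat v)^2\le1/b$, and $a_T^\top\hat v\le3/8$ with probability at least $0.9$. In the true experiment, this inequality holds with probability at least $0.8$.

By (25), with probability at least $0.7$ the mapping $s_W$ is $73$-smooth and $g(\hat v)\ge1/2>73\epsilon$. Some fixed $73$-smooth realization therefore makes the method fail with probability at least $0.7$. Since $Tb=O(T^5\ln T)$, the theorem follows. □

## 7 Conclusion

The dimension-free guarantee of the Frank-Wolfe method depends on the symmetry of the Jacobian. No proximity function, and no other method based on values of $s$, extends it to monotone problems on arbitrary sets, even affine ones. A full Jacobian is nevertheless unnecessary. For $L$-smooth mappings and a small fixed accuracy, the worst-case deterministic complexity lies between $m^{1/2}$ and $m^{3/5}$, up to logarithmic factors, and it is of exact order $\ln n$ over polytopes with $n$ vertices.

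We have not determined the exact exponent of $m$, and the gap is wider for randomized methods. Algorithm A uses a net that may be exponentially large and solves fixed point subproblems, so an efficient implementation remains to be found. Finally, the polytopes (21) are not constructed as network flow sets, and we do not know whether a polynomial lower bound holds for the feasible sets of traffic assignment.
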